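\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\UI}{ui}
\DeclareMathOperator{\Var}{Var}
\newcommand{\wtd}{\widetilde}
\newcommand{\what}{\widehat}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{The Worst-Case Sensitivity of Slow Eigenspaces of\\ Quadratic Eigenvalue Problems with Indefinite Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

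\begin{document}
\maketitle

\begin{abstract}
We ask what can replace the eigenvector condition numbers in $\sin\Theta$ theorems for the Hermitian quadratic eigenvalue problem $(\lambda^2M+\lambda C+K)x=0$ of order $n\ge2$. Let $M,K$ be positive definite and normalized by $M+K=I$, let $C\succeq-\theta I$ with $0\le\theta<1$, and suppose that no eigenvalue lies in the annulus $\rho<|\lambda|<1/\rho$. We prove that the condition number of the eigenspace of the linearization belonging to $|\lambda|\le\rho$ is at most $21$ times
\[
\Bigl(\frac{1+\rho}{1-\rho}\Bigr)^{2n}\Bigl(\frac{1+\theta}{1-\theta}\Bigr)^{n}
\Bigl(1+n\theta+\frac{n\rho}{(1-\rho)^2}\Bigr)^{-1/2},
\]
for every Jordan structure and every unitarily invariant norm. For each even $n$, an explicit real symmetric problem attains this bound up to a factor that depends only on $\theta$. Hence, for $\rho,\theta\le1/2$, the worst-case condition number stays bounded exactly when $n(\rho+\theta)$ does. If $\theta$ may approach $1$, no bound in terms of the eigenvalues alone exists, even for $n=4$.
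\end{abstract}

\section{Introduction}

The free vibrations of a linear mechanical system with mass $M$, damping $C$ and stiffness $K$ are described by the quadratic eigenvalue problem (QEP)
\begin{equation}\label{eq:qep}
Q(\lambda)x=(\lambda^2M+\lambda C+K)x=0,
\end{equation}
with Hermitian coefficients of order $n$; see \cite{TM,Ves11}. Usually $M$ and $K$ are positive definite, while friction or feedback can make $C$ indefinite. One often keeps only the modes whose eigenvalues have modulus below a cutoff. We call the corresponding invariant subspace of the linearization the \emph{slow eigenspace}. This paper determines how sensitive it can be.

For a Hermitian matrix, a spectral gap alone controls the rotation of an eigenspace. This holds in the absolute theory of Davis and Kahan \cite{DK} and in the relative theory of Li \cite{Li}. It also holds for positive definite pairs, provided that angles are measured in a matrix-dependent scalar product \cite{GTV}.

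The bounds available for the QEP need more information. Truhar and Miodragovi\'c \cite{TrMi} treated hyperbolic problems. Benner, Liang, Miodragovi\'c and Truhar \cite[Theorem~4.1]{BLMT} allowed any Hermitian $C$ and nonsingular Hermitian $M,K$, and obtained a bound of the form
\begin{equation}\label{eq:BLMT}
\|\sin\Theta\|_F\le\kappa_2(X)\,\kappa_2(\wtd X)\,
\bigl(\phi_1^{\max}\,\delta a_F+\phi_2^{\max}\,\delta b_F\bigr).
\end{equation}
Here $X$ and $\wtd X$ bring the unperturbed and the perturbed linearization to canonical form, and $\phi_1^{\max},\phi_2^{\max}$ depend on relative gaps and on the sizes of the Jordan blocks. The numbers $\delta a_F,\delta b_F$ measure the perturbation. If only $C$ is perturbed, then $\delta a_F=0$ and $\delta b_F=\|M^{-1}\delta C\|_F$. The factor $\kappa_2(X)\kappa_2(\wtd X)$ is not known in advance, and it is unbounded near a defective problem. We ask for the smallest constant that can take its place when one knows only the order, the relative gap and a lower bound on the damping.

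Several results for general matrices bear on this question. Stewart \cite{Ste} expressed the sensitivity through the separation of two matrices or pencils. Varah \cite{Var} showed how small the separation can be, and Sun \cite{Sun} gave estimates for it. The theory of spectral dichotomy \cite{God} works with integrals of the resolvent over a circle. Lyu and Wang \cite{LW} showed that an ill-conditioned eigenvector basis of a subspace does not by itself make the subspace unstable. For contractions, Davies and Simon \cite{DS} and Szehr \cite{Sze} proved optimal resolvent bounds in terms of the eigenvalues. These are relevant to semidefinite damping, where the energy decreases along solutions. To our knowledge, the worst case for indefinite damping has not been determined.

To state the answer, normalize the problem so that the cutoff is $1$ and $M+K=I$, with $M,K\succ0$. Suppose that $C\succeq-\theta I$ and that no eigenvalue satisfies $\rho<|\lambda|<1/\rho$, where $0\le\theta<1$ and $0<\rho<1$. Put
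\begin{equation}\label{eq:const}
\begin{gathered}
\nu=\frac{1+\theta}{1-\theta},\qquad
\beta=\frac{\rho}{(1-\rho)^2},\qquad
\Delta=\sqrt{1+n(\theta+\beta)},\\
\Psi=\Bigl(\frac{1+\rho}{1-\rho}\Bigr)^{2n}\nu^{n},\qquad
\Lambda=\frac{\Psi}{\Delta}.
\end{gathered}
\end{equation}
We prove that the supremum $\Gamma(n,\rho,\theta)$ of the condition number of the slow eigenspace over this class satisfies
\begin{equation}\label{eq:twosided}
\frac{\Lambda}{57\,\nu^2}\le\Gamma(n,\rho,\theta)\le21\,\Lambda\qquad(n\text{ even}).
\end{equation}
Thus the eigenvector condition numbers and the Jordan data can be removed, at an exponential cost whose order is exact for each fixed $\theta$. When $n(\rho+\theta)>40$, a lower bound of the same order holds with the angle and the perturbation measure of \eqref{eq:BLMT}.

The upper bound comes from a contour integral in which the resolvent appears twice. Estimating each occurrence separately would give about $\Psi^2$. Only the product of the \emph{two largest singular values} of the resolvent is needed, however, and a single determinant bounds this product. For the lower bound we couple a system with its reversal, which turns the same integral into the mean of a square.

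Section~\ref{sec:lin} gives the first-order formula for the slow eigenspace. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:ex} contains examples and Section~\ref{sec:concl} the conclusions.

\medskip
\textbf{Notation.}
We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. By $\|\cdot\|_{\UI}$ we mean any unitarily invariant norm, defined on matrices of all sizes through their singular values $\sigma_1\ge\sigma_2\ge\cdots$ and equal to $\|\cdot\|_2$ on matrices of rank one. For Hermitian $A$, we put $|A|=(A^2)^{1/2}$. The unit circle is $\bT$, and $\langle h\rangle=\frac1{2\pi}\int_0^{2\pi}h(\ee^{\ii\varphi})\,d\varphi$ is the mean of $h$ over $\bT$. If two subspaces of equal dimension have orthogonal projectors $P$ and $\wtd P$, then $\|\sin\Theta\|_{\UI}=\|(I-P)\wtd P\|_{\UI}$. Throughout, $n\ge2$.

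\section{The slow eigenspace of a linearization}\label{sec:lin}

We use the companion pencil $L$ and its leading coefficient $\cB$,
\[
L(z)=\begin{bmatrix}zI&-I\\K&zM+C\end{bmatrix},\qquad
\cB=\begin{bmatrix}I&0\\0&M\end{bmatrix}.
\]
The Hermitian linearization used in \cite{BLMT} is
\[
z\begin{bmatrix}C&M\\M&0\end{bmatrix}-\begin{bmatrix}-K&0\\0&M\end{bmatrix}
=\begin{bmatrix}C&I\\M&0\end{bmatrix}L(z),
\]
so for nonsingular $M$ the two pencils have the same eigenspaces. Direct multiplication shows that, with $Q=Q(z)$,
\begin{equation}\label{eq:Linv}
\begin{aligned}
L(z)^{-1}&=\begin{bmatrix}Q^{-1}(zM+C)&Q^{-1}\\-Q^{-1}K&zQ^{-1}\end{bmatrix}\\
&=\begin{bmatrix}z^{-1}I&0\\0&0\end{bmatrix}
+\begin{bmatrix}I\\zI\end{bmatrix}Q^{-1}\begin{bmatrix}-z^{-1}K&I\end{bmatrix}.
\end{aligned}
\end{equation}
Suppose that $Q(z)$ is nonsingular on $\bT$. The slow eigenspace $\cX$ is the right deflating subspace of $L$ for the eigenvalues inside $\bT$. By the Weierstrass canonical form \cite[Chapter~VI]{SS}, it is the range of the projector
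\[
\Pi=\frac1{2\pi\ii}\oint_{\bT}L(z)^{-1}\cB\,dz .
\]

Given perturbations $\delta M,\delta C,\delta K$, a subscript $t$ refers to the QEP with coefficients $M+t\delta M$, $C+t\delta C$, $K+t\delta K$, and a dot denotes $d/dt$. We write $\wtd\cX$ for $\cX_t$ at $t=1$, and
\[
\varepsilon_{\UI}=\|\delta M\|_{\UI}+\|\delta C\|_{\UI}+\|\delta K\|_{\UI}.
\]
For the spectral norm this quantity is denoted by $\varepsilon_2$.

\begin{lemma}\label{lm:first}
Let $Q_t$ be nonsingular on $\bT$ for all $t$ in an interval containing $0$. Then $\dim\cX_t$ is constant there. Let $P_t$ be the orthogonal projector onto $\cX_t$, and let $Y_t=(I-P_t)\dot\Pi_tP_t$. Then
\begin{gather}
\lim_{t\to0}\frac{\|\sin\Theta(\cX,\cX_t)\|_{\UI}}{|t|}=\|Y_0\|_{\UI},\label{eq:limit}\\
\|Y_t\|_{\UI}\le\|\cB_t\|_2\,\bigl\langle\sigma_1(L_t^{-1})\,\sigma_2(L_t^{-1})\bigr\rangle\,\varepsilon_{\UI}.\label{eq:Ybound}
\end{gather}
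If the interval contains $1$, then $\|\sin\Theta(\cX,\wtd\cX)\|_{\UI}\le\int_0^1\|Y_t\|_{\UI}\,dt$.
\end{lemma}

\begin{proof}
The projector $\Pi_t$ is smooth in $t$. Hence its rank is constant and $P_t$ is smooth. Differentiating $P_t^2=P_t$ and $\Pi_tP_t=P_t$ gives
\[
(I-P_t)\dot P_t=(I-P_t)\dot P_tP_t=Y_t .
\]
Thus $(I-P_t)P_{t+h}=hY_t+O(h^2)$, which proves \eqref{eq:limit}. For three orthogonal projectors we have
\[
(I-P)P''=(I-P)P'P''+(I-P)(I-P')P''.
\]
So $\|\sin\Theta\|_{\UI}$ obeys the triangle inequality, and the last assertion follows by subdividing $[0,1]$.

To prove \eqref{eq:Ybound}, fix $t$ and omit it from the notation. We may assume $0<\dim\cX<2n$. By the generalized Schur decomposition there are unitary $U=[U_1\ U_2]$ and $V=[V_1\ V_2]$, with $U_1$ spanning $\cX$, such that
\[
V^HL(z)U=\begin{bmatrix}L_{11}(z)&L_{12}(z)\\0&L_{22}(z)\end{bmatrix}
\]
and $L_{22}(z)$ is nonsingular for $|z|\le1$. With $\cB_{11}=V_1^H\cB U_1$ we have
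\[
U_2^HL^{-1}=L_{22}^{-1}V_2^H,\qquad L^{-1}\cB U_1=U_1L_{11}^{-1}\cB_{11}.
\]
Now
\begin{equation}\label{eq:Pidot}
\dot\Pi=\frac1{2\pi\ii}\oint_{\bT}\bigl(L^{-1}\dot\cB-L^{-1}\dot LL^{-1}\cB\bigr)\,dz .
\end{equation}
After multiplication by $U_2^H$, the first term is analytic in the disc and integrates to zero. Therefore
\[
U_2^H\dot\Pi U_1=-\frac1{2\pi\ii}\oint_{\bT}L_{22}^{-1}\,(V_2^H\dot LU_1)\,L_{11}^{-1}\cB_{11}\,dz .
\]
On $\bT$ we have $\|\dot L(z)\|_{\UI}\le\varepsilon_{\UI}$. It remains to show that
\[
\|L_{11}^{-1}\|_2\|L_{22}^{-1}\|_2\le\sigma_1(L^{-1})\,\sigma_2(L^{-1}).
\]
Choose unit vectors with $y_j^HL_{jj}^{-1}x_j=\|L_{jj}^{-1}\|_2$ for $j=1,2$. The $2\times2$ matrix
\[
\diag(y_1,y_2)^H\,U^HL^{-1}V\,\diag(x_1,x_2)
\]
is triangular, so its determinant is the left-hand side. Its singular values are at most $\sigma_1(L^{-1})$ and $\sigma_2(L^{-1})$, respectively.
\end{proof}

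\section{Perturbation bounds without eigenvector condition numbers}\label{sec:upper}

Lemma~\ref{lm:first} leads us to the function
\[
\omega(z)=\max\{1,\sigma_1(Q(z)^{-1})\}\cdot\max\{1,\sigma_2(Q(z)^{-1})\},\qquad z\in\bT .
\]
We first show that $\omega$ controls the rotation of $\cX$, and then bound $\omega$ by the eigenvalues.

\subsection{Bounds involving two singular values of the resolvent}

\begin{lemma}\label{lm:omega}
Let $\|M\|_2,\|K\|_2\le1$ and let $Q$ be nonsingular on $\bT$. If $\varepsilon_2\max_{\bT}\omega\le1/30$, then the perturbed QEP has no eigenvalue on $\bT$, $\dim\wtd\cX=\dim\cX$, and
\[
\|\sin\Theta(\cX,\wtd\cX)\|_{\UI}\le12\,\langle\omega\rangle\,\varepsilon_{\UI}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:Linv}, $\sigma_j(L^{-1})\le1+2\sigma_j(Q^{-1})$ on $\bT$ for $j=1,2$. Hence $\sigma_1(L^{-1})\le3\omega$ and $\sigma_1(L^{-1})\sigma_2(L^{-1})\le9\omega$. In particular $\|\dot LL^{-1}\|_2\le1/10$. So for $0\le t\le1$ the inverse $L_t^{-1}=L^{-1}(I+t\dot LL^{-1})^{-1}$ exists on $\bT$, and $\sigma_j(L_t^{-1})\le\frac{10}9\sigma_j(L^{-1})$. Also $\|\cB_t\|_2\le1+\varepsilon_2\le\frac{31}{30}$. The claim follows from Lemma~\ref{lm:first}, because $\frac{31}{30}\cdot(\frac{10}{9})^2\cdot9<12$.
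\end{proof}

The next lemma adapts the classical bound $\|Z^{-1}\|_2\le|\det Z|^{-1}$ for a contraction $Z$.

\begin{lemma}\label{lm:det}
Let $z\in\bT$ and let $Q(z)$ be nonsingular. Suppose that $z^{-1}Q(z)=\sum_jc_jA_j$ with scalars $c_j$ and Hermitian $A_j$. If $N\succ0$ and $N\succeq\sum_j|c_j||A_j|$, then
\[
\omega(z)\le\max\{1,\|N^{-1}\|_2\}^2\,\frac{\det N}{|\det Q(z)|}.
\]
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
|y^HQ(z)x|\le\sum_j|c_j|\,(x^H|A_j|x)^{1/2}(y^H|A_j|y)^{1/2}\le(x^HNx)^{1/2}(y^HNy)^{1/2}.
\]
So $Z=N^{-1/2}Q(z)N^{-1/2}$ is a contraction. All singular values of $Z^{-1}$ are then at least $1$, and the product of the first two is at most $|\det Z|^{-1}$. Finally, $\sigma_j(Q(z)^{-1})\le\|N^{-1}\|_2\,\sigma_j(Z^{-1})$.
\end{proof}

\begin{lemma}\label{lm:ratio}
Let $M$ be nonsingular, let $0<\rho<1$, and suppose that no eigenvalue of $Q$ satisfies $\rho<|\lambda|<1/\rho$. Then the function
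\[
d(z)=\Bigl(\frac{1-\rho}{1+\rho}\Bigr)^{2n}\Bigl|\frac{\det Q(1)}{\det Q(z)}\Bigr|
\]
satisfies $d\le1$ on $\bT$ and $\langle d\rangle\le(1+4n\beta)^{-1/2}$.
\end{lemma}

\begin{proof}
The ratio of determinants has modulus $\prod_{j=1}^{2n}|1-\lambda_j|/|z-\lambda_j|$. For $z\in\bT$, a factor does not change when $\lambda_j$ is replaced by $1/\overline{\lambda_j}$. So we may assume that all $|\lambda_j|\le\rho$. By the inequality of arithmetic and geometric means,
\[
d(z)\le\prod_{j=1}^{2n}\frac{1-\rho}{|z-\lambda_j|}
\le\frac1{2n}\sum_{j=1}^{2n}\Bigl(\frac{1-\rho}{|z-\lambda_j|}\Bigr)^{2n}\le1 .
\]
Parseval's identity gives $\langle|z-\lambda|^{-2n}\rangle=\sum_{k\ge0}\binom{n+k-1}{k}^2|\lambda|^{2k}$, which increases with $|\lambda|$. For $\lambda=\rho$ and $z=\ee^{\ii\varphi}$,
\[
\Bigl(\frac{1-\rho}{|z-\rho|}\Bigr)^{2n}=\bigl(1+4\beta\sin^2\tfrac\varphi2\bigr)^{-n}
\le\bigl(1+4n\beta\sin^2\tfrac\varphi2\bigr)^{-1}.
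\]
The mean of the last expression is $(1+4n\beta)^{-1/2}$.
\end{proof}

\subsection{The upper bound}

We work under the following assumptions, where $0<\rho<1$ and $0\le\theta<1$.
\begin{enumerate}[({A}1)]
\item $M\succ0$, $K\succ0$ and $M+K=I$.
\item No eigenvalue of $Q$ satisfies $\rho<|\lambda|<1/\rho$.
\item $C$ is Hermitian and $C\succeq-\theta I$.
\end{enumerate}

\begin{remark}\label{rk:normal}
The equation in (A1) is only a normalization. Let $M,K\succ0$ be arbitrary, let $r>0$ be the cutoff, and put $H=r^2M+K$. Then $H^{-1/2}Q(rz)H^{-1/2}$ satisfies (A1). For the original problem, (A2) says that there is no eigenvalue with $\rho r<|\lambda|<r/\rho$. So the fast and the slow eigenvalues differ in modulus by a factor of at least $\rho^{-2}$. Assumption (A3) becomes $C\succeq-\theta(rM+K/r)$.

Angles for the normalized problem are angles for the original one in the scalar product given by $\diag(H,r^{-2}H)$, in the spirit of \cite{GTV}. Passing to Euclidean angles costs at most the square root of the condition number of this matrix. For Hermitian perturbations, the quantity $\varepsilon_{\UI}$ of the normalized problem is at most
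\[
\|M^{-1}\delta M\|_{\UI}+r^{-1}\|M^{-1}\delta C\|_{\UI}+\|K^{-1}\delta K\|_{\UI}.
\]
This follows from $H\succeq r^2M$, $H\succeq K$ and the inequality $\|AB\|_{\UI}\le\|BA\|_{\UI}$ for Hermitian $AB$ \cite[Proposition~IX.1.1]{Bha}. Theorem~\ref{thm:upper} is therefore a relative perturbation bound.

Replacing $C$ by $-C$ changes the signs of the eigenvalues, so $C\preceq\theta I$ may be assumed instead of (A3). Nothing is assumed about the perturbed spectrum.
\end{remark}

\begin{theorem}\label{thm:upper}
Let (A1)--(A3) hold and let $\Psi,\Lambda$ be as in \eqref{eq:const}. If $\varepsilon_2\le1/(30\Psi)$, then the perturbed QEP has no eigenvalue on $\bT$, $\dim\wtd\cX=\dim\cX$, and
\begin{equation}\label{eq:upper}
\|\sin\Theta(\cX,\wtd\cX)\|_{\UI}\le21\,\Lambda\,\varepsilon_{\UI}.
\end{equation}
\end{theorem}

\begin{proof}
For $z\in\bT$, assumption (A1) gives
\[
z^{-1}Q(z)=(C+\theta I)+(z-\theta)M+(\bar z-\theta)K .
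\]
The matrices $C+\theta I$, $M$ and $K$ are positive semidefinite. So Lemma~\ref{lm:det} applies with $N=C+\theta I+|z-\theta|I$. Put $g(z)=|z-\theta|/(1-\theta)$, so that $1\le g\le\nu$. Since $Q(1)=(C+\theta I)+(1-\theta)I$, we have $N\preceq g\,Q(1)$. Since $N\succeq|z-\theta|I$, we also have $g\max\{1,\|N^{-1}\|_2\}\le\nu$. Therefore
\begin{equation}\label{eq:omega}
\omega(z)\le\nu^2g(z)^{n-2}\,\frac{\det Q(1)}{|\det Q(z)|}
=\Psi\,\Bigl(\frac{g(z)}{\nu}\Bigr)^{n-2}d(z)\le\Psi .
\end{equation}

For $z=\ee^{\ii\varphi}$,
\[
(g/\nu)^2=1-\frac{4\theta}{(1+\theta)^2}\cos^2\tfrac\varphi2\le1-\theta\cos^2\tfrac\varphi2 .
\]
Using $(1-x)^p\le(1+px)^{-1}$, we get $\langle(g/\nu)^{n-2}\rangle\le(1+(n-2)\theta/2)^{-1/2}$. Both $(g/\nu)^{n-2}$ and $d$ are at most $1$, so the mean of their product is at most the smaller of their means. Moreover,
\[
\Delta^2\le2\bigl(1+\tfrac{n-2}2\theta\bigr)+(1+4n\beta)
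\le3\max\bigl\{1+\tfrac{n-2}2\theta,\ 1+4n\beta\bigr\}.
\]
Hence \eqref{eq:omega} and Lemma~\ref{lm:ratio} give $\langle\omega\rangle\le\sqrt3\,\Lambda$. Now apply Lemma~\ref{lm:omega} and note that $12\sqrt3<21$.
\end{proof}

The same lemmas cover indefinite $M$ and $K$. The normalization below can always be reached by multiplying $Q$ by a scalar.

\begin{theorem}\label{thm:general}
Let $M,C,K$ be Hermitian, with $M$ nonsingular and $|M|+|K|\preceq I$, and let (A2) hold. Put
\[
\chi=\frac{\det(I+|C|)}{|\det(M+C+K)|},\qquad
\Psi_\chi=\chi\,\Bigl(\frac{1+\rho}{1-\rho}\Bigr)^{2n}.
\]
If $\varepsilon_2\le1/(30\Psi_\chi)$, then the conclusions of Theorem~\ref{thm:upper} hold with $12\,\Psi_\chi(1+4n\beta)^{-1/2}$ in place of $21\Lambda$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lm:det} to $z^{-1}Q(z)=zM+C+\bar zK$ with $N=I+|C|$. This gives $\omega\le\Psi_\chi d$, and Lemmas~\ref{lm:omega} and~\ref{lm:ratio} finish the proof.
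\end{proof}

If (A1) and (A3) hold and $C$ has only $p$ negative eigenvalues, then $\chi\le\nu^p$. So each direction of negative damping costs at most one factor $\nu$.

\section{Lower bound for a Hermitian QEP}\label{sec:lower}

\subsection{A system with a single eigenvalue}

We start from a system with one damper and one eigenvalue. That a single damper can produce a prescribed spectrum is known from the work of Veseli\'c \cite{Ves90}; we write down the case that we need explicitly. A M\"obius change of the variable then introduces negative damping.

\begin{lemma}\label{lm:block}
Let $m\ge1$, $0<\rho<1$ and $0\le\theta<1$. Define $\alpha\in[0,1)$ by $\theta=2\alpha/(1+\alpha^2)$, and put
\[
a=\frac{\rho+\alpha}{1+\alpha\rho},\quad b=\frac{a+\alpha}{1+a\alpha},\quad
u_*=\frac{1+a}{1-a},\quad\Xi=\nu^{m-1}\Bigl(\frac{1+\rho}{1-\rho}\Bigr)^{2m}.
\]
There is a real symmetric QEP $Q_{\rm s}(z)=z^2M_{\rm s}+zC_{\rm s}+K_{\rm s}$ of order $m$ that satisfies (A1), has $-\rho$ as its only eigenvalue, and has
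\[
C_{\rm s}=-\theta I+\gamma ee^T,\qquad\|C_{\rm s}\|_2<1,
\]
for some $\gamma>0$ and some real unit vector $e$. The function $f(z)=e^TQ_{\rm s}(z)^{-1}e$ satisfies $f(-1)=(1+\Xi)/2$. With $\zeta=-1/z$ and a constant $c_0>0$,
\begin{equation}\label{eq:f}
-zf(z)=\frac{c_0\,\zeta}{(1-\rho\zeta)^2}\sum_{j=0}^{m-1}
\Bigl(u_*\cdot\frac{1+b\zeta}{1+b}\cdot\frac{1-\rho}{1-\rho\zeta}\Bigr)^{2j}.
\end{equation}
\end{lemma}

\begin{proof}
Note that $\alpha<a<1$. Let $\varphi_j=(2j-1)\pi/(4m)$ for $j=1,\dots,m$, and put
\[
D_1=\diag(\cos^2\varphi_j),\qquad D_2=\diag(\sin^2\varphi_j),\qquad v=m^{-1/2}(1,\dots,1)^T,
\]
\[
R(\mu)=\mu^2D_1+a\mu\,vv^T+a^2D_2 .
\]
With $u=(\mu-a)/(\mu+a)$ we have
\[
\mu^2\cos^2\varphi_j+a^2\sin^2\varphi_j=\tfrac14(\mu+a)^2(1+2u\cos2\varphi_j+u^2),\qquad
a\mu=\tfrac14(\mu+a)^2(1-u^2).
\]
We use the two identities
\[
\prod_{j=1}^m(1+2u\cos2\varphi_j+u^2)=1+u^{2m},\qquad
\frac1m\sum_{j=1}^m\frac{1-u^2}{1+2u\cos2\varphi_j+u^2}=\frac{1-u^{2m}}{1+u^{2m}}.
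\]
The first follows by comparing roots. For the second, expand the $j$-th summand as $1+2\sum_{k\ge1}(-u)^k\cos2k\varphi_j$. The average of $\cos2k\varphi_j$ over $j$ is $(-1)^l$ if $k=2ml$ with an integer $l$, and is $0$ otherwise. The formulas for the determinant and the inverse of a rank-one update now give
\begin{equation}\label{eq:R}
\det R(\mu)=2\Bigl(\frac{\mu+a}2\Bigr)^{2m},\qquad
v^TR(\mu)^{-1}v=\frac{1-u^{2m}}{2a\mu}=\frac2{(\mu+a)^2}\sum_{j=0}^{m-1}u^{2j}.
\end{equation}
The matrix $R(\mu)$ is positive definite at $\mu=0$ and for real $\mu$ of large modulus. By \eqref{eq:R}, it is positive definite for every real $\mu\ne-a$.

Substitute $\mu=(z-\alpha)/(1-\alpha z)$ and let $\what Q(z)=(1-\alpha z)^2R(\mu)$. The coefficients of $\what Q$ are
\begin{align*}
\what M&=D_1+a^2\alpha^2D_2-a\alpha\,vv^T,\\
\what C&=-2\alpha(D_1+a^2D_2)+a(1+\alpha^2)\,vv^T,\\
\what K&=\alpha^2D_1+a^2D_2-a\alpha\,vv^T.
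\end{align*}
We have $\what K=R(-\alpha)\succ0$. Likewise $\what M=\alpha^2R(-1/\alpha)\succ0$ if $\alpha>0$, and $\what M=D_1\succ0$ if $\alpha=0$. With $H=\what M+\what K$,
\[
\what C+\theta H=\frac{a(1-\alpha^2)^2}{1+\alpha^2}\,vv^T .
\]
Put $Q_{\rm s}=H^{-1/2}\what QH^{-1/2}$ and $e=H^{-1/2}v/\|H^{-1/2}v\|_2$. Then (A1) holds and $C_{\rm s}=-\theta I+\gamma ee^T$ with $\gamma>0$.

Next,
\[
(1-\alpha z)(\mu+a)=(1-a\alpha)(z+\rho),\qquad(1-\alpha z)(\mu-a)=(1+a\alpha)(z-b).
\]
By \eqref{eq:R}, $\det Q_{\rm s}(z)$ is a positive multiple of $(z+\rho)^{2m}$, and $f(z)$ is a positive multiple of $(z+\rho)^{-2}\sum_{j<m}u^{2j}$. Here $u$ is a constant multiple of $(1+b\zeta)/(1-\rho\zeta)$. At $z=-1$ we have $\mu=-1$ and $u=u_*$. This proves \eqref{eq:f}.

Finally, $Q_{\rm s}(\pm1)=(1\mp\theta)I\pm\gamma ee^T$. Taking the quotient of the two determinants gives
\[
\frac{1-\theta+\gamma}{1+\theta-\gamma}=\Xi .
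\]
The numerator and the denominator add up to $2$. Hence $f(-1)=(1+\theta-\gamma)^{-1}=(1+\Xi)/2$. Also $\gamma-\theta=(\Xi-1)/(\Xi+1)\in(0,1)$, so $\|C_{\rm s}\|_2<1$.
\end{proof}

We need two further properties of this system. The first concerns the width of the peak of $|f|$ at $z=-1$. The second says that $e$ is not concentrated on the directions in which $M_{\rm s}$ or $K_{\rm s}$ is small.

\begin{lemma}\label{lm:tech}
In the situation of Lemma~\ref{lm:block}, let $n=2m$ and $\tau_0=2/(3\Delta)$, with $\Delta$ as in \eqref{eq:const}.
\begin{enumerate}
\item For all real $\tau$, we have $|f(-\ee^{\ii\tau})|^2\ge f(-1)^2\,(1-\tau^2/\tau_0^2)$.
\item If $n(\rho+\theta)>40$, then $q:=e^TM_{\rm s}K_{\rm s}e\ge(1-\theta)/8$.
\end{enumerate}
\end{lemma}

The proof is a computation with the first two moments of the coefficients in \eqref{eq:f}. It is given in Appendix~\ref{app}.

\subsection{The main result}

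\begin{theorem}\label{thm:lower}
Let $n$ be even, $0<\rho<1$ and $0\le\theta<1$. There is a real symmetric QEP of order $n$ that satisfies (A1)--(A3), has $\|C\|_2<1$, has the eigenvalues $-\rho$ and $-1/\rho$ with multiplicity $n$ each, and has the following properties. In both items $\delta M=\delta K=0$.
\begin{enumerate}
\item For some real symmetric $\delta C$ of rank two,
\begin{equation}\label{eq:lower1}
\lim_{t\to0}\frac{\|\sin\Theta(\cX,\cX_t)\|_2}{|t|}>\frac{\Lambda}{57\,\nu^2}\,\|\delta C\|_2 .
\end{equation}
\item If $n(\rho+\theta)>40$, then for some real symmetric $\delta C$ of rank two,
\begin{equation}\label{eq:lower2}
\lim_{t\to0}\frac{\|\sin\Theta(\cX,\cX_t)\|_2}{|t|}>\frac{\Lambda}{2000\,\nu^4}\,\|M^{-1}\delta C\|_F .
\end{equation}
\end{enumerate}
Each item also holds for some real symmetric QEP that satisfies (A1)--(A3) and has only simple eigenvalues.
\end{theorem}

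\begin{proof}
Let $m=n/2$ and take $Q_{\rm s}$ from Lemma~\ref{lm:block}. Its reversal
\[
Q_{\rm f}(z)=z^2Q_{\rm s}(1/z)=z^2K_{\rm s}+zC_{\rm s}+M_{\rm s}
\]
has the single eigenvalue $-1/\rho$. We take
\[
Q=\begin{bmatrix}Q_{\rm s}&0\\0&Q_{\rm f}\end{bmatrix},\qquad
\delta C=\begin{bmatrix}0&ww^T\\ww^T&0\end{bmatrix},
\]
with a nonzero real vector $w$ to be chosen. Then (A1)--(A3) hold, and $\Xi^2=\Psi/\nu^2$. The slow eigenspace is spanned by the $2m$ coordinate vectors of the first subsystem, and its orthogonal complement by those of the second.

We have $\dot\cB=0$ and $\dot L=\diag(0,\delta C)$. By \eqref{eq:Linv} and \eqref{eq:Pidot}, the nonzero block of $Y_0$ is
\[
Y=-\frac1{2\pi\ii}\oint_{\bT}\begin{bmatrix}I\\zI\end{bmatrix}
Q_{\rm f}(z)^{-1}ww^TQ_{\rm s}(z)^{-1}\begin{bmatrix}-K_{\rm s}&zM_{\rm s}\end{bmatrix}dz .
\]
On $\bT$ we have $Q_{\rm f}(z)^{-1}=z^{-2}Q_{\rm s}(z)^{-H}$. So the off-diagonal blocks of $Y$ are
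\[
Y_{12}=-GM_{\rm s},\qquad Y_{21}=GK_{\rm s},\qquad\text{where}\quad
G=\bigl\langle Q_{\rm s}^{-H}ww^TQ_{\rm s}^{-1}\bigr\rangle .
\]
Since $M_{\rm s}+K_{\rm s}=I$, we have $G=Y_{21}-Y_{12}$. Consequently
\begin{equation}\label{eq:square}
\|Y_0\|_2\ge\tfrac12\,e^TGe=\tfrac12\bigl\langle|w^TQ_{\rm s}^{-1}e|^2\bigr\rangle .
\end{equation}
By \eqref{eq:limit}, $\|Y_0\|_2$ is the limit in the theorem. Item~1 of Lemma~\ref{lm:tech} and $f(-1)\ge\Xi/2$ give
\begin{equation}\label{eq:arc}
\frac12\cdot\frac1{2\pi}\int_{-\tau_0}^{\tau_0}|f(-\ee^{\ii\tau})|^2\,d\tau
\ge\frac12\cdot\frac{\Xi^2}4\cdot\frac{2\tau_0}{3\pi}=\frac{\Lambda}{18\pi\nu^2}.
\end{equation}

For item~1 take $w=e$. Then $\|\delta C\|_2=1$ and $w^TQ_{\rm s}^{-1}e=f$. So \eqref{eq:lower1} follows from \eqref{eq:square}, \eqref{eq:arc} and $18\pi<57$.

For item~2 take $w=M_{\rm s}K_{\rm s}e$. The matrices $M_{\rm s}$ and $K_{\rm s}$ commute, and $0\prec M_{\rm s}K_{\rm s}\preceq\frac14I$. Since $M=\diag(M_{\rm s},K_{\rm s})$,
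\begin{equation}\label{eq:measure}
\|M^{-1}\delta C\|_F^2=\|w\|_2^2\bigl(\|K_{\rm s}e\|_2^2+\|M_{\rm s}e\|_2^2\bigr)\le\|w\|_2^2\le q/4 .
\end{equation}
Let $z=-\ee^{\ii\tau}$ with $|\tau|\le\tau_0\le2/3$. Then
\[
-z^{-1}Q_{\rm s}(z)=A-\gamma ee^T,\qquad A=\ee^{\ii\tau}M_{\rm s}+\ee^{-\ii\tau}K_{\rm s}+\theta I .
\]
An orthonormal eigenbasis of $M_{\rm s}$ diagonalizes $A$. The eigenvalues of $A$ have real part at least $(1+\theta)\cos\tau$ and modulus at most $1+\theta$. Hence
\[
\operatorname{Re}\,w^TA^{-1}e\ge\frac{q\cos\tau}{1+\theta},\qquad
0<|e^TA^{-1}e|\le\frac1{(1+\theta)\cos\tau}.
\]
The vector $Q_{\rm s}(z)^{-1}e$ is a multiple of $A^{-1}e$, so it equals $f(z)A^{-1}e/(e^TA^{-1}e)$. It follows that
\[
|w^TQ_{\rm s}(z)^{-1}e|^2\ge q^2\cos^4\tau\,|f(z)|^2\ge\tfrac13q^2|f(z)|^2 .
\]
We combine this with \eqref{eq:square}--\eqref{eq:measure} and item~2 of Lemma~\ref{lm:tech}. Since $1-\theta\ge1/\nu$,
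\[
\frac{\|Y_0\|_2}{\|M^{-1}\delta C\|_F}\ge\frac23\,q^{3/2}\,\frac{\Lambda}{18\pi\nu^2}
\ge\frac{\Lambda}{1920\,\nu^4}.
\]

It remains to obtain simple eigenvalues. Carry out the construction with $\rho'$ slightly smaller than $\rho$. Since $\Lambda$ is continuous in $\rho$, the strict inequality in question still holds with the original $\Lambda$. Keep $\delta C$ fixed. Both sides are continuous in $(M,C,K)$, so we may add a small positive multiple of $I$ to $C$. Then (A1)--(A3) and the inequality hold on an open subset of the affine space of real symmetric triples with $M+K=I$. The discriminant of $\det Q$ is a polynomial on this space, and diagonal triples show that it is not identically zero. So it is nonzero at some point of the open subset.
\end{proof}

\begin{remark}
Because $\delta C$ has rank two, \eqref{eq:lower1} holds in every unitarily invariant norm with $114$ in place of $57$.

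Item~2 uses the Euclidean angle and the perturbation measure of \eqref{eq:BLMT}. For simple eigenvalues and small $t$, the factors $\phi_1^{\max}$ and $\phi_2^{\max}$ there are bounded in terms of $\rho$ alone. So, for fixed $\rho$ and $\theta$, any function of $n$ that can replace $\kappa_2(X)\kappa_2(\wtd X)$ in \eqref{eq:BLMT} on the class (A1)--(A3) is at least a constant multiple of $\Psi/\sqrt n$ for large even $n$.
\end{remark}

\begin{remark}
The restriction on $\varepsilon_2$ in Theorem~\ref{thm:upper} also has the right order for fixed $\theta$. Apply Lemma~\ref{lm:block} with $m=n$, so that $\Xi=\Psi/\nu$. Then $Q_{\rm s}(-1)e=\frac2{1+\Xi}e$. The perturbation $\delta C=\frac2{1+\Xi}ee^T$ has norm less than $2\nu/\Psi$ and makes $-1$ an eigenvalue.
\end{remark}

We now define $\Gamma(n,\rho,\theta)$ precisely. It is the supremum of
\[
\lim_{t\to0}\frac{\|\sin\Theta(\cX,\cX_t)\|_2}{|t|\,\varepsilon_2}
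\]
over all QEPs of order $n$ satisfying (A1)--(A3) and all nonzero Hermitian perturbations.

\begin{corollary}\label{cor}
The bounds \eqref{eq:twosided} hold. Moreover:
\begin{enumerate}
\item For fixed $\rho$ and $\theta$,
\[
\lim_{n\to\infty}\Gamma(n,\rho,\theta)^{1/n}=\Bigl(\frac{1+\rho}{1-\rho}\Bigr)^2\,\frac{1+\theta}{1-\theta}.
\]
\item On any set of triples $(n,\rho,\theta)$ with $\rho,\theta\le1/2$, $\Gamma$ is bounded if and only if $n(\rho+\theta)$ is bounded.
\item Fix $\rho$. Among the real symmetric QEPs of order $4$ with (A1), $\|C\|_2<1$ and the fourfold eigenvalues $-\rho$ and $-1/\rho$, the condition number of the slow eigenspace is unbounded.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorems~\ref{thm:upper} and~\ref{thm:lower} give \eqref{eq:twosided}. Taking a direct sum with the scalar problem $(z+\rho)^2/(1+\rho^2)$ shows that $\Gamma$ is nondecreasing in $n$, which takes care of odd $n$. Item~1 follows at once. For $\rho,\theta\le1/2$ we have $\nu\le3$, and both $\log\Psi$ and $\Delta^2-1$ lie between positive constant multiples of $n(\rho+\theta)$. This gives item~2. For item~3, let $\theta\to1$ in \eqref{eq:lower1} with $n=4$. Then $\Lambda/\nu^2\ge\nu^2/\Delta\to\infty$.
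\end{proof}

In the range $\rho,\theta\le1/2$, item~2 says that a gap controls the slow eigenspace with a constant independent of $n$ precisely when the ratio $\rho^{-2}$ of fast to slow eigenvalues is at least of order $n^2$ and $\theta$ is at most of order $1/n$.

\section{Examples}\label{sec:ex}

The numbers in this section are evaluations of the formulas \eqref{eq:const}.

\begin{example}
Take the matrices $M=\diag(1,2)$, $C=4I$, $K=2I$ of \cite[Example~5.3]{BLMT}. The eigenvalues are $-2\pm\sqrt2$ and $-1$, the last with a Jordan block of size two. If a perturbation splits this block, then $\kappa_2(\wtd X)\to\infty$ as the perturbation tends to zero. So the factor in front of \eqref{eq:BLMT} does not stay bounded.

Choose the cutoff $r=(2+\sqrt2)^{1/2}$ and normalize as in Remark~\ref{rk:normal}. The slow eigenspace has dimension three and contains the Jordan chain. We have $\rho=1/r$ and $\theta=0$, so $\Psi\approx127.3$ and $\Lambda\approx51.4$. For the normalized problem, Theorem~\ref{thm:upper} gives
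\[
\|\sin\Theta(\cX,\wtd\cX)\|_{\UI}\le1080\,\varepsilon_{\UI}\qquad\text{whenever }\varepsilon_2\le2.6\cdot10^{-4},
\]
whether or not the block splits.
\end{example}

\begin{example}
Let $\rho=0.1$, so that every fast eigenvalue is at least $100$ times as large in modulus as every slow one. Table~\ref{tab} lists the two sides of \eqref{eq:twosided}, rounded outwards. With $50$ degrees of freedom and $\theta=0.2$, the condition number can exceed $10^{14}$. This happens in spite of the wide gap, and with coefficient matrices of norm less than one.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
$n$&$\theta$&lower bound&upper bound\\\hline
$20$&$0$&$2.8\cdot10^{1}$&$3.5\cdot10^{4}$\\
$20$&$0.2$&$2.9\cdot10^{4}$&$7.9\cdot10^{7}$\\
$50$&$0$&$3.3\cdot10^{6}$&$4.1\cdot10^{9}$\\
$50$&$0.2$&$6.2\cdot10^{14}$&$1.7\cdot10^{18}$
\end{tabular}
\caption{Bounds for $\Gamma(n,0.1,\theta)$.}\label{tab}
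\end{table}
\end{example}

\section{Conclusions}\label{sec:concl}

For a QEP satisfying (A1)--(A3), the eigenvector condition numbers and the Jordan data in the $\sin\Theta$ theorem for the slow eigenspace can be replaced by the explicit constant $21\Lambda$. For even $n$, this constant cannot be lowered by more than a factor depending on $\theta$. The factor $(1+\theta)/(1-\theta)$ per degree of freedom is exactly what negative damping adds to the exponential growth rate.

We have treated only splittings of the spectrum by modulus. The two sides of \eqref{eq:twosided} differ by a constant multiple of $\nu^2$, so the exact order as $\theta\to1$ with $n$ fixed remains open.

\appendix
\section{Proof of Lemma~\ref{lm:tech}}\label{app}

Put $f_*=f(-1)$, $p_1=\rho/(1-\rho)$, $p_2=b/(1+b)$ and $x=p_1+p_2$. The function $(1-\rho)/(1-\rho\zeta)$ generates the geometric distribution on $\{0,1,\dots\}$ with mean $p_1$ and variance $\beta=p_1+p_1^2$. The function $(1+b\zeta)/(1+b)$ generates the Bernoulli distribution with mean $p_2$. So \eqref{eq:f} says that
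\begin{equation}\label{eq:pgf}
-zf(z)=f_*\,\Ex\,\zeta^{J},\qquad\zeta=-1/z,\quad|z|>\rho,
\end{equation}
for the following random variable $J$. First choose $S\in\{0,\dots,m-1\}$, taking the value $j$ with probability proportional to $u_*^{2j}$. Then let $J$ be $1$ plus the sum of $2S+2$ geometric and $2S$ Bernoulli variables as above, all independent given $S$.

\medskip\noindent\textbf{Mean and variance of $J$.}
We have
\[
\Ex(J\mid S)=1+2p_1+2xS,\qquad\Var(J\mid S)\le2m(\beta+p_2).
\]
The weights of $S$ increase, so $\Ex S\ge(m-1)/2$. Write $k=u_*^2$. Differentiating $\log\frac{k^m-1}{k-1}$ twice with respect to $\log k$ gives
\[
\Var S=\frac{k}{(k-1)^2}-\frac{m^2k^m}{(k^m-1)^2}\le\frac{k}{(k-1)^2}=\Bigl(\frac{1-a^2}{4a}\Bigr)^2 .
\]
Since $\rho\le a$ and $\alpha\le a$,
\[
x=\frac{\rho}{1-\rho}+\frac{a+\alpha}{(1+a)(1+\alpha)}\le\frac a{1-a}+\frac{2a}{1+a}\le\frac{3a}{1-a^2}.
\]
Hence $4x^2\Var S\le9/4$, and the law of total variance yields
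\begin{equation}\label{eq:moments}
\Ex J\ge1+(m-1)x,\qquad\Var J\le\tfrac94+2m(\beta+p_2).
\end{equation}

\medskip\noindent\textbf{Item 1.}
We have $p_2\le b\le\rho+2\alpha\le\beta+2\theta$. So \eqref{eq:moments} gives
\[
\Var J\le\tfrac94+2n(\beta+\theta)\le\tfrac94\Delta^2=\tau_0^{-2}.
\]
Let $J'$ be an independent copy of $J$. By \eqref{eq:pgf},
\[
|f(-\ee^{\ii\tau})|^2/f_*^2=\Ex\cos\bigl(\tau(J-J')\bigr)\ge1-\tau^2\Var J\ge1-\tau^2/\tau_0^2 .
\]

\medskip\noindent\textbf{Item 2.}
Assume $n(\rho+\theta)>40$, so that $m\ge11$. We first show that
\begin{equation}\label{eq:two}
f_*\ge4,\qquad\Var J\le\tfrac12(\Ex J)^2 .
\end{equation}
The first inequality holds because $\log\Xi\ge4m\rho+2(m-1)\theta\ge m(\rho+\theta)>20$.

For the second, $a\ge\alpha$ implies $b\ge\theta$, so $x\ge(\rho+\theta)/2$. Thus $y=(m-1)x$ satisfies $y\ge\frac{10}{11}\cdot\frac{n(\rho+\theta)}4>9$. Using $\beta+p_2\le x+x^2$ and $m\ge11$ in \eqref{eq:moments}, we obtain
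\[
\Var J\le2.25+2.2\,y+0.22\,y^2\le\tfrac12(1+y)^2\le\tfrac12(\Ex J)^2 .
\]

Now let $s$ be real and close to $0$, and put
\[
A(s)=\ee^{s}M_{\rm s}+\ee^{-s}K_{\rm s}+\theta I,\qquad\eta(s)=e^TA(s)^{-1}e .
\]
For $z=-\ee^{s}$ we have $-z^{-1}Q_{\rm s}(z)=A(s)-\gamma ee^T$. The Sherman--Morrison formula and \eqref{eq:pgf} give
\begin{equation}\label{eq:SM}
\frac1{f_*\,\Ex\,\ee^{-sJ}}=\frac1{\eta(s)}-\gamma .
\end{equation}
Let $h_j=e^T(M_{\rm s}-K_{\rm s})^je$ for $j=1,2$. Since $A(0)=(1+\theta)I$, $A'(0)=M_{\rm s}-K_{\rm s}$ and $A''(0)=I$,
\[
\eta(0)=\frac1{1+\theta},\qquad\eta'(0)=-\frac{h_1}{(1+\theta)^2},\qquad
\eta''(0)=\frac{2h_2}{(1+\theta)^3}-\frac1{(1+\theta)^2}.
\]
Comparing the first two derivatives of \eqref{eq:SM} at $s=0$, we find
\[
\frac{\Ex J}{f_*}=h_1,\qquad
\frac{(\Ex J)^2-\Var J}{f_*}=1-\frac{2(h_2-h_1^2)}{1+\theta}.
\]
Together with \eqref{eq:two}, this gives
\[
h_2=\frac{1+\theta}2+\frac{(\Ex J)^2}{f_*^2}-\frac{1+\theta}2\cdot\frac{(\Ex J)^2-\Var J}{f_*}
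\le\frac{1+\theta}2 .
\]
Finally $4M_{\rm s}K_{\rm s}=I-(M_{\rm s}-K_{\rm s})^2$, so $q=(1-h_2)/4\ge(1-\theta)/8$. \qed

\end{document}
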